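# Differentiable Annealed Importance Sampling Moves Its Initial Distribution to the Circumcenter of the Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable annealed importance sampling (DAIS) learns the initial distribution of an annealing chain. Zenn & Bamler (2024) observed that this distribution stops being mode-seeking as the chain gets longer. They attributed this to the symmetrized Kullback-Leibler (KL) divergence, which DAIS minimizes under perfect transitions. We show that a different mechanism operates with Langevin transitions in high dimensions. For mixtures of separated log-concave modes, annealing from a Gaussian with bounded variances recovers, in subexponential time, only the mass of the modes that are *nearest* to it in reverse KL divergence. For mixtures of unit Gaussians, we compute the optimal variational gap exactly in the high-dimensional limit, for any number of modes and particles. The optimal initial distribution sits at the center of an empty sphere through a subset of the modes, and it has the variance of a single mode. On the bimodal benchmark of Zenn & Bamler, DAIS closes the gap with polynomially many leapfrog steps from the learned initial distribution. It needs exponentially many from the isotropic Gaussian that minimizes the symmetrized KL divergence.

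## 1. Introduction

Annealed importance sampling (AIS) (Neal, 2001) estimates the normalization constant of a target by moving particles from an initial distribution $q_0$ through a sequence of intermediate distributions. Differentiable AIS (DAIS) (Geffner & Domke, 2021; Zhang et al., 2021) turns this estimate into an evidence lower bound and maximizes the bound over $q_0$ and the annealing schedule.

Zenn & Bamler (2024) asked what the learned $q_0$ says about the target. They proved that, with one particle, a linear schedule and perfect transitions, the gap of the bound is asymptotically proportional to the symmetrized KL divergence. On a bimodal target, they found that the learned mean almost always lies either on a mode or at the midpoint. Which case occurs depends on the number of particles $N$, the number of transitions $K$, and the dimension $d$.

Perfect transitions move mass between modes for free, but the transitions of DAIS are local. We show that this changes what is learned. Once barriers have formed, a particle can change its mode only irreversibly, and such a particle receives negligible weight. The particles must therefore divide among the modes at the very start of the schedule. This forces $q_0$ onto the ridge between the modes.

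We prove four results.

- **Only the nearest modes count** (Theorem 4.1). Every other mode is missing from the bound, even with exponentially many particles and exponential annealing time.
- **The phase diagram** (Theorem 4.2, our main result). For mixtures of unit Gaussians, we determine the optimal gap and the optimal $q_0$ as $d\to\infty$.
- **Modes of different shapes** (Theorem 4.3). For any two well-separated, well-conditioned log-concave modes, learning the mean of $q_0$ closes the gap in polynomial time.
- **An exponential benefit of end-to-end training** (Theorem 5.1). Fitting $q_0$ by a KL divergence and annealing afterwards can be exponentially slower than learning $q_0$ through the chain.

The first three results concern the small-step limit of DAIS. The fourth concerns the leapfrog algorithm itself.

## 2. Related Work

**The Initial Distribution of DAIS.** The closest work is Zenn & Bamler (2024), whose theorem builds on Grosse et al. (2013). Zhang et al. (2021) analyze imperfect transitions for Gaussian targets and a fixed $q_0$. Surjanovic et al. (2022) fit the reference distribution of parallel tempering by forward KL divergence.

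**Annealing on Multimodal Targets.** Tempering distorts the weights of modes. This can make it exponentially slow, notably for modes of different widths (Woodard et al., 2009). Chehab et al. (2025) and Guo et al. (2026) prove exponential lower bounds for geometric annealing on specific examples with a fixed initial distribution. Tawn et al. (2020) and Lee & Santana-Gijzen (2025) counter the distortion by changing the intermediate distributions. Agarwal et al. (2026) prove fast convergence of Langevin AIS at low temperature in fixed dimension. We keep the geometric path, let the dimension grow, and optimize over $q_0$.

**Mode Collapse.** Soletskyi et al. (2024) and Fogliani et al. (2026) study mode collapse in the training dynamics of variational inference (VI) on Gaussian mixtures. Fogliani et al. anneal during training, whereas in DAIS the annealing is part of the objective.

**Tools.** We use the forward-backward martingale argument of Lyons & Zheng (1988) and the comparison of tempered mixtures from Ge et al. (2018). The Gaussian work distribution of a dragged trap is due to Mazonka & Jarzynski (1999), and the Wasserstein bound on mean dissipation to Aurell et al. (2011). Log-probability terms like ours also appear in the energetics of symmetry breaking (Roldán et al., 2014).

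## 3. Estimating Normalization Constants With Local Transitions

The gap does not change when the unnormalized target is rescaled, so we take the target $\pi$ to be normalized. We write
$$U=-\log\pi,\qquad U_0=-\log q_0,\qquad V=U-U_0,\qquad \pi_\beta=e^{-U_0-\beta V}/Z_\beta .$$

### 3.1. Differentiable Annealed Importance Sampling

We follow Zhang et al. (2021), with identity mass matrix and a fixed damping $\gamma\in[0,1)$. Draw $z_0\sim q_0$ and $v_0\sim\mathcal N(0,I)$. For $k=1,\dots,K$, with independent standard normal $\xi_k$, set
$$
\begin{aligned}
z_{k-1/2}&=z_{k-1}+\tfrac{\epsilon_k}{2}v_{k-1}, &\hat v_k&=v_{k-1}-\epsilon_k\nabla(U_0+\beta_kV)(z_{k-1/2}),\\
z_k&=z_{k-1/2}+\tfrac{\epsilon_k}{2}\hat v_k, & v_k&=\gamma\hat v_k+\sqrt{1-\gamma^2}\,\xi_k .
\end{aligned}\tag{1}
$$
The importance weight is
$$W=\frac{\pi(z_K)}{q_0(z_0)}\prod_{k=1}^K\frac{\mathcal N(\hat v_k;0,I)}{\mathcal N(v_{k-1};0,I)}=\frac{dP}{dQ}.$$
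Here $Q$ is the law of (1). The backward law $P$ draws $(z_K,v_K)\sim\pi\otimes\mathcal N(0,I)$, sets $\hat v_k=\gamma v_k+\sqrt{1-\gamma^2}\,\bar\xi_k$ with standard normal $\bar\xi_k$, and inverts the leapfrog steps. With $N$ independent particles, DAIS minimizes the gap
$$\Delta^{N,K}=-\mathbb E\log\bar W,\qquad \bar W=\frac1N\sum_{n=1}^NW_n .\tag{2}$$

### 3.2. The Langevin Limit

For small steps, (1) discretizes the annealed Langevin diffusion
$$dz_t=-\nabla(U_0+\beta_tV)(z_t)\,dt+\sqrt2\,dB_t,\qquad z_0\sim q_0,\qquad t\in[0,T].\tag{3}$$
A budget of $K$ steps of size $\epsilon$ corresponds to $T=\frac{1+\gamma}{2(1-\gamma)}K\epsilon^2$. We use this relation only to interpret $T$.

A *schedule* is a nondecreasing, absolutely continuous function with $\beta_0=0$ and $\beta_T=1$. Let $Q$ be the law of (3). Let $P$ be the law obtained by drawing $z_T\sim\pi$ and running the same dynamics in reversed time. Then (Jarzynski, 1997; Crooks, 1999; see also Guo et al., 2026, Section 3)
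$$W:=\exp\Big(-\int_0^T\dot\beta_tV(z_t)\,dt\Big)=\frac{dP}{dQ}.$$
We define the gap $\Delta^{N,T}(q_0,\beta)$ by (2) with this weight.

## 4. Analyzing the Initial Distribution on Multimodal Targets

We consider mixtures $\pi=\sum_{i=1}^Mw_ip_i$ and write $U_i=-\log(w_ip_i)$ and $w(S)=\sum_{i\in S}w_i$. The number $M$, the weights $w_i>0$, and constants $1\le\kappa\le\Lambda$ stay fixed as $d\to\infty$.

**Assumption A.** The $U_i$ are smooth, and:

1. $\kappa^{-1}I\preceq\nabla^2U_i\preceq\kappa I$, the minimizer $\mu_i$ of $U_i$ satisfies $|\mu_i|\le\Lambda\sqrt d$, and $|\nabla\operatorname{tr}\nabla^2U_i|\le\Lambda\sqrt d$.
2. For $i\ne j$, we have $D_{\rm KL}(p_i\|p_j)\ge d/\Lambda$. Moreover, $|\nabla U_i-\nabla U_j|^2\ge d/\Lambda$ wherever $|U_i-U_j|\le d/\Lambda$.

Given part 1, part 2 holds for translates of one density by distances of order $\sqrt d$. It also holds for isotropic Gaussians with different variances whose KL divergences are of order $d$.

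Let $\mathcal Q_\Lambda$ be the set of Gaussians $\mathcal N(m,\Sigma)$ with $|m|\le\Lambda\sqrt d$ and $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$. This is the natural range for mean-field approximations when all marginals have scale of order one.

### 4.1. DAIS Recovers Only the Nearest Modes

For $\delta>0$, let
$$S_\delta(q_0)=\big\{j:\ D_{\rm KL}(q_0\|p_j)\le\min_iD_{\rm KL}(q_0\|p_i)+\delta d\big\}.$$

**Theorem 4.1.** *Under Assumption A, for every $\delta>0$ there is $c>0$ such that the following holds for large $d$. For all $q_0\in\mathcal Q_\Lambda$, all $N,T\le e^{cd}$, and all schedules with $\dot\beta\le c$,*
$$\Delta^{N,T}(q_0,\beta)\ge-\log w\big(S_\delta(q_0)\big)-e^{-cd}.$$
*If $p_i=\mathcal N(\mu_i,I)$ for all $i$, the condition $\dot\beta\le c$ is not needed.*

*Proof.* See Appendix B. ∎

The theorem does not say that particles never reach the other modes. It says that particles which do reach them contribute nothing to the bound. To account for several modes, $q_0$ must have the same reverse KL divergence to each of them, to leading order.

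### 4.2. The Phase Diagram

Fix affinely independent points $a_1,\dots,a_M$, embed them in $\mathbb R^d$ by a linear isometry, and let $p_i=\mathcal N(\sqrt d\,a_i,I)$.

For a nonempty set $S$ of modes, consider the spheres that pass through $a_i$ for all $i\in S$ and have no $a_j$ in their interior. The sphere through all $M$ points is one of them, and their centers form a convex polyhedron. Hence there is a unique smallest such sphere. We denote its center by $x(S)$ and its radius by $r(S)$. These are the radii of the alpha complex (Edelsbrunner, 1995).

With independent standard normal $g_n$, define
$$G_N(u)=-\mathbb E\log\Big(\frac1N\sum_{n=1}^Ne^{\sqrt{2u}\,g_n-u}\Big).$$
This function is continuous, and it is strictly increasing by the conditional Jensen inequality. It satisfies $G_N(0)=0$ and $G_1(u)=u$.

**Theorem 4.2.** *Fix $N\ge1$, $\tau>0$ and a sufficiently large $\Lambda$, and let $T=\tau d$. Then*
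$$\lim_{d\to\infty}\ \inf_{q_0\in\mathcal Q_\Lambda,\ \beta}\Delta^{N,T}(q_0,\beta)=\min_{S\neq\emptyset}\Big\{-\log w(S)+G_N\Big(\frac{r(S)^2}{\tau}\Big)\Big\}.\tag{4}$$
*If the minimizing set $S$ is unique, every sequence $(q_0,\beta)$ whose gap tends to this value satisfies*
$$\mathcal W_2\big(q_0,\ \mathcal N(\sqrt d\,x(S),I)\big)=o(\sqrt d),$$
*where $\mathcal W_2$ is the Wasserstein distance. The same holds if $q_0$ is restricted to be mean-field or isotropic.*

*Proof.* See Appendix C. ∎

The first term in (4) is the mass that DAIS gives up. The second is the cost of carrying particles from the center of the sphere to the modes that it keeps.

**Mode-Seeking Regime.** For small $\tau$, the optimal $S$ is a single heaviest mode. Then $q_0$ approximates that mode, as in VI.

**Circumcenter Regime.** For large $\tau$, the optimal $S$ contains all modes, and $q_0$ sits at their circumcenter. To leading order, this location does not depend on the weights. It can lie outside the convex hull of the modes, as it does for an obtuse triangle.

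**Uncertainty Estimates.** In every regime, $q_0$ has the variance of a single mode. It is a good starting point for annealing, but its moments do not approach those of the target.

### 4.3. Modes of Different Shapes

Modes of different widths are the classical hard case for tempering. For two such modes, a learned mean is enough.

**Theorem 4.3.** *Let $M=2$, let Assumption A.1 hold with $\Lambda$ sufficiently large, and let $|\mu_1-\mu_2|\ge L_0\sqrt d$, where $L_0$ depends only on $\kappa$. There are $C$, an initial distribution $q_0=\mathcal N(m,I)\in\mathcal Q_\Lambda$, and a schedule with $T\le d^C$ and $\dot\beta\le1/d$ such that $\Delta^{N,T}(q_0,\beta)\to0$ for every $N$.*

*Proof.* See Appendix D. ∎

Suppose that Assumption A.2 also holds, that $d^C\le T\le e^{o(d)}$, and that schedules satisfy $\dot\beta\le1/\log d$. Theorems 4.1 and 4.3 then show that every asymptotically optimal $q_0\in\mathcal Q_\Lambda$ obeys
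$$D_{\rm KL}(q_0\|p_1)-D_{\rm KL}(q_0\|p_2)=o(d).$$

**Limitations.** Theorems 4.1 to 4.3 count Langevin time with identity mass matrix. Large steps or a learned mass matrix may change the cost term in (4) and the optimal variance. The number of modes is fixed, and variances that grow with $d$ are excluded. Finally, we characterize maximizers of the bound and do not prove that gradient ascent finds them.

## 5. The Bimodal Target Distribution

Consider
$$\pi=w\,\mathcal N(a\mathbf 1,I)+(1-w)\,\mathcal N(-a\mathbf 1,I),\qquad a>0,\quad \tfrac12\le w<1.\tag{5}$$
After rescaling, the benchmark of Zenn & Bamler (2024) has $a=2$ and $w=\frac12$.

**Number of Transitions and Particles.** By Theorem 4.2, the optimal mean jumps from a mode to the midpoint at $T=\tau_Nd$, where $G_N(a^2/\tau_N)=\log(1/w)$. Appendix C.3 gives
$$\tau_1=\frac{a^2}{\log(1/w)},\qquad \tau_N\sim\frac{a^2}{\log N}\quad(N\to\infty).$$
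The critical dimension thus grows linearly in the annealing time and logarithmically in the number of particles. This agrees qualitatively with the experiments of Zenn & Bamler.

**Comparison With KL Divergences.** The symmetrized KL divergence does not select the midpoint in high dimensions. For $a=2$ and $w=\frac12$, its minimizer has mean about $\pm1.45$ in each coordinate (Appendix E). This difference has an exponential cost, also at finite step sizes.

**Theorem 5.1.** *Consider the algorithm (1) on the target (5), with $\gamma\in[0,1)$ fixed, $\Lambda$ sufficiently large, and step sizes in $[0,\Lambda]$. There are $C,c>0$ such that:*

1. *Some $q_0=\mathcal N(m,I)\in\mathcal Q_\Lambda$, schedule and step sizes achieve $\Delta^{1,K}\to0$ with $K\le d^C$.*
2. *Let $q_0$ minimize the symmetrized or the reverse KL divergence among the isotropic members of $\mathcal Q_\Lambda$. Then $\Delta^{N,K}\ge\log(1/w)-o(1)$ for all schedules, all step sizes, and all $N,K\le e^{cd}$. If $w>\frac12$, the same holds for the forward KL divergence.*

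*Proof.* See Appendix E. ∎

## 6. Conclusion

On the high-dimensional mixtures studied here, DAIS chooses a set of modes and places its initial distribution equidistant from them. The choice trades lost mass against transport cost according to (4). End-to-end training can therefore be exponentially better than fitting $q_0$ by a divergence. For the same reason, a learned mean between the modes is not evidence that $q_0$ approximates the posterior.

## A. Preliminaries

Throughout, $d$ is large. Constants $C,c>0$ may change from line to line and never depend on $d$, $T$, $q_0$ or the schedule.

Put $\lambda_i=e^{U-U_i}$ for $1\le i\le M$. For $0\le i,j\le M$, put
$$\ell_i=\operatorname{tr}\nabla^2U_i,\qquad \Gamma_{ij}=\nabla U_i\cdot\nabla U_j,\qquad \mathcal L^i=\operatorname{tr}\nabla^2-\nabla U_i\cdot\nabla .$$
Sums run over $1,\dots,M$. We have $\nabla U=\sum_i\lambda_i\nabla U_i$ and $\operatorname{tr}\nabla^2U=\sum_i\lambda_i\ell_i-\operatorname{var}(\lambda)$, where
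$$\operatorname{var}(\lambda)=\sum_i\lambda_i\Gamma_{ii}-\sum_{i,j}\lambda_i\lambda_j\Gamma_{ij}=\frac12\sum_{i,j}\lambda_i\lambda_j|\nabla U_i-\nabla U_j|^2 .$$
The generator of (3) is $\mathcal L_t=(1-\beta_t)\mathcal L^0+\beta_t\sum_i\lambda_i\mathcal L^i$.

We decompose $P=\sum_jw_jP_j$, where $P_j$ starts from $z_T\sim p_j$. The *branch* of mode $i$ is
$$\nu_{i,\beta}=q_0^{1-\beta}(w_ip_i)^\beta/Z_{i,\beta}.$$

**Confinement.** We have $z\cdot\nabla U_i(z)\ge c|z|^2-Cd$ for $0\le i\le M$. Hence $\mathcal L_te^{\zeta|z|^2}\le e^{Cd}-e^{\zeta|z|^2}$ for a small constant $\zeta$. It follows that $\sup_t\mathbb Ee^{\zeta|z_t|^2}\le e^{Cd}$. By optional stopping, the path leaves a ball $\mathbb B$ of radius $C\sqrt d$ with probability at most $(1+T)e^{-d}$. In particular, $V(z_t)$ and $\log W$ have second moments $O(d^2)$. The same bounds hold when the target is a sum of only some of the modes.

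**Concentration.** Let $\nu$ be $c$-strongly log-concave with mean of norm $O(\sqrt d)$, and let $|\nabla\phi(z)|\le C(\sqrt d+|z|)$. The logarithmic Sobolev inequality gives the standard bound
$$\nu(|\phi-\mathbb E_\nu\phi|\ge u)\le Ce^{-c\min(u^2/d,\,u)}.\tag{6}$$

The next two lemmas also apply to unnormalized targets.

**Lemma A.1 (slow annealing).** *Run (3) on an interval where the schedule goes from $\beta'$ to $\beta''$, starting from $\pi_{\beta'}$. Let $q_t$ be the law of $z_t$, and let $I_t$ be its Fisher information relative to $\pi_{\beta_t}$. Suppose that every $\pi_{\beta_t}$ has Poincaré constant at most $C_P$. Suppose also that, for some constant $k$, the mean of $(V-k)^2$ is at most $B$ under $q_t$ and under $\pi_{\beta_t}$. Then $X=\int\dot\beta_tV(z_t)\,dt+\log(Z_{\beta''}/Z_{\beta'})$ satisfies*
$$\mathbb EX=D_{\rm KL}(q_{\rm end}\|\pi_{\beta''})+\int I_t\,dt\le2C_PB\int\dot\beta_t^2\,dt,\qquad \mathbb E|X|\le\mathbb EX+\sqrt{2\,\mathbb EX}.$$
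*Moreover, $\|\sqrt{q_t}-\sqrt{\pi_{\beta_t}}\|_2^2\le C_PI_t/2$.*

*Proof.* Let $e_t=\mathbb E_{q_t}V-\mathbb E_{\pi_{\beta_t}}V$, so that $\mathbb EX=\int\dot\beta_te_t\,dt$. The Fokker-Planck equation gives $\frac d{dt}D_{\rm KL}(q_t\|\pi_{\beta_t})=-I_t+\dot\beta_te_t$, which proves the identity.

The last claim follows from $\|\sqrt{q_t}-\sqrt{\pi_{\beta_t}}\|_2^2\le2\operatorname{Var}_{\pi_{\beta_t}}\sqrt{q_t/\pi_{\beta_t}}$ and the Poincaré inequality. By Cauchy-Schwarz, it implies $e_t^2\le2C_PBI_t$. Hence
$$(\mathbb EX)^2\le2C_PB\int\dot\beta_t^2\,dt\int I_t\,dt\le2C_PB\int\dot\beta_t^2\,dt\cdot\mathbb EX .$$
Finally, $\mathbb Ee^{-X}=1$. Pinsker's inequality then gives $\mathbb EX_-\le\mathbb E(e^{-X}-1)_+\le\sqrt{\mathbb EX/2}$. ∎

**Lemma A.2.** *If the branches $\nu_{i,\beta}$ have Poincaré constants at most $C_0$ and pairwise KL divergences at most $H$, then $\pi_\beta$ has Poincaré constant at most $5MC_0e^H$.*

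*Proof.* For $f_i\ge0$ we have $M^{-1}\sum_if_i^\beta\le(\sum_if_i)^\beta\le\sum_if_i^\beta$. At the cost of a factor $M$, we may therefore replace $\pi_\beta$ by a mixture $\sum_i\theta_i\nu_{i,\beta}$.

Let $\phi$ have mean $e_i$ and variance $s_i^2$ under $\nu_{i,\beta}$. The Bretagnolle-Huber inequality gives $\int\min(\nu_{i,\beta},\nu_{j,\beta})\ge e^{-H}/2$. Integrating $(e_i-e_j)^2\le2(\phi-e_i)^2+2(\phi-e_j)^2$ against this minimum gives $(e_i-e_j)^2\le4e^H(s_i^2+s_j^2)$. The variance under the mixture is therefore
$$\sum_i\theta_is_i^2+\frac12\sum_{i,j}\theta_i\theta_j(e_i-e_j)^2\le5e^H\sum_i\theta_is_i^2 .$$
Now apply the Poincaré inequality to each $s_i^2$. ∎

## B. Proof of Theorem 4.1

We show that no path to a mode $j\notin S_\delta(q_0)$ is typical both forward and backward.

Choose $b>0$ small in terms of $\delta$, and then $\eta>0$ small compared with $b^2$. The constants below do not depend on $b$ or $\eta$. Let $t_b$ be the first time with $\beta_t=b$. A *window* is an interval $[n,n+1]\cap[0,T]$ with integer $n$. Let
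$$\mathcal F=\{U\}\cup\{U_i,\ \ell_i,\ \Gamma_{ij}:\ 0\le i,j\le M\}.$$
On $\mathbb B$, every $\phi\in\mathcal F$ has gradient $O(\sqrt d)$.

**Step 1: typical paths.** For $s\le t$, define
$$A^\pm_{s,t}(\phi)=\pm\big(\phi(z_t)-\phi(z_s)\big)-\int_s^t\mathcal L_u\phi(z_u)\,du .$$
Under $Q$, $A^+$ is a martingale increment. Under $P_j$, $A^-$ is a martingale increment in reversed time. Both have quadratic variation $2\int_s^t|\nabla\phi|^2$.

Let $F$ be the event that:

- the path stays in $\mathbb B$;
- $|A^+_{s,t}(\phi)|\le\eta^2d$ for all $\phi\in\mathcal F$ and all $s,t$ in a common window;
- $|U_i(z_{t_b})-\mathbb E_{q_0}U_i|\le Cbd$ for all $i$.

Let $B_j$ be the event that:

- either the path leaves $\mathbb B$, or the same window bounds hold for $A^-$;
- $U_i(z_T)-U_j(z_T)\ge d/(2\Lambda)$ for all $i\ne j$.

To check the third condition of $F$, let $Y$ be the stationary Langevin diffusion for $q_0$, with $Y_0=z_0$ and the same Brownian motion. Then $\frac d{dt}(z-Y)=-\Sigma^{-1}(z-Y)-\beta_t\nabla V(z)$. For paths in $\mathbb B$, this gives
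$$|z_{t_b}-Y_{t_b}|\le Cb\sqrt d,\qquad\text{where } Y_{t_b}\sim q_0 .\tag{7}$$
Confinement, the exponential martingale inequality, (6) and (7) now give
$$Q(F^c)+P_j(B_j^c)\le C(1+T)e^{-c\eta^4d}.\tag{8}$$

Fix a path in $F\cap B_j$. Adding and subtracting the bounds on $A^\pm$ shows that, within each window,
$$|\phi(z_t)-\phi(z_s)|\le\eta^2d,\qquad\Big|\int_s^t\mathcal L_u\phi(z_u)\,du\Big|\le\eta^2d\qquad(\phi\in\mathcal F).\tag{9}$$

Call a window *good* if it has unit length, lies in $[t_b,T]$, and $\beta$ increases by at most $\eta$ on it. Fewer than $1/\eta$ windows violate the last condition. So each $\phi\in\mathcal F$ changes by $O(\eta d)$ across any part of $[t_b,T]$ that contains no good window.

**Step 2: one mode dominates each good window.** With $g_i=\ell_i-(1-\beta)\Gamma_{0i}$, we have
$$\mathcal L_tU_i=g_i-\beta\sum_k\lambda_k\Gamma_{ik},\qquad \mathcal L_tU=\sum_i\lambda_i(g_i-\beta\Gamma_{ii})-(1-\beta)\operatorname{var}(\lambda).$$
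Let $\bar\lambda$ be the average of $\lambda(z_t)$ over a good window. We may freeze $\beta$, $g$ and $\Gamma$ at the left endpoint, at a cost of $O(\eta d)$. We integrate both identities, use (9), and drop the nonpositive last term. This gives
$$g_i=\beta\sum_k\bar\lambda_k\Gamma_{ik}+O(\eta d),\qquad\sum_i\bar\lambda_i(g_i-\beta\Gamma_{ii})\ge-C\eta d .\tag{10}$$
Substituting the first relation into the second yields $\operatorname{var}(\bar\lambda)\le C\eta d/b$.

Define the *label* of the window as the first index $i$ that maximizes $\bar\lambda_i$. At some time in the window $\lambda_i\ge1/M$. By (9),
$$U_i\le U+C\eta d\quad\text{throughout the window.}\tag{11}$$
Let $k\ne i$. If $|U_k-U_i|\le d/\Lambda$ at the left endpoint, Assumption A.2 and the bound on $\operatorname{var}(\bar\lambda)$ give $\bar\lambda_k\le C\eta/b$. Otherwise, (11) forces $U_k>U_i+d/\Lambda$ there, and $\bar\lambda_k$ is exponentially small. The first relation in (10) therefore becomes
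$$(1-\beta)\mathcal L^0U_k+\beta\mathcal L^iU_k=O(\eta d/b)\qquad(1\le k\le M).\tag{12}$$

**Step 3: the label never changes.** Suppose that consecutive good windows have labels $i\ne k$ and schedule values $\beta\le\beta'$. Let $D=U_k-U_i$, and evaluate all functions at the start of the first window. By (11), $D=O(\eta d)$. Hence
$$\mathcal L^iD-\mathcal L^kD=|\nabla D|^2\ge d/\Lambda .$$
Each $\mathcal L^lD$ is a linear combination of members of $\mathcal F$. So (12), applied to both windows, gives
$$(1-\beta)\mathcal L^0D+\beta\mathcal L^iD=O(\eta d/b),\qquad(1-\beta')\mathcal L^0D+\beta'\mathcal L^kD=O(\eta d/b).\tag{13}$$

If $\dot\beta\le\eta$, the two windows are adjacent and $\beta'-\beta\le\eta$. Subtracting the relations in (13) gives $b/\Lambda\le C\eta/b$, a contradiction.

Suppose instead that the modes are unit Gaussians. Then
$$\mathcal L^iD=\tfrac12|\mu_i-\mu_k|^2-D+O(1),\qquad\mathcal L^kD=-\tfrac12|\mu_i-\mu_k|^2-D+O(1).$$
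The first relation in (13) forces $\mathcal L^0D<0$, and the second forces $\mathcal L^0D>0$. This is again a contradiction.

By (11) and the terminal condition in $B_j$, the last good window has label $j$. We conclude:
$$\text{on }F\cap B_j,\text{ every good window has label }j.\tag{14}$$

**Step 4: the gap.** Let $j\notin S_\delta(q_0)$. Up to $O(1)$, $D_{\rm KL}(q_0\|p_i)$ equals $\mathbb E_{q_0}U_i$ plus a term that does not depend on $i$. On $F$, we thus have $U_j-U\ge\delta d/2$ at time $t_b$.

If a good window exists, this contradicts (11) and (14) for the first one. If none exists, it contradicts the terminal condition in $B_j$. Hence $F\cap B_j=\emptyset$.

For $T\le e^{cd}$ with $c$ small in terms of $\eta$, (8) now gives a constant $c'>0$ with
$$P(F)\le w(S_\delta)+e^{-c'd},\qquad Q(F^c)\le e^{-c'd}.$$
Let $p\le Ne^{-c'd}$ be the probability that some particle lies outside $F$. The expectation of $\bar W$ restricted to this event is at most $1$. Restricted to its complement, it is at most $P(F)$. Jensen's inequality on each of the two events gives
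$$\mathbb E\log\bar W\le(1-p)\log\frac{P(F)}{1-p}+p\log\frac1p .$$
The theorem follows after decreasing $c$. ∎

## C. Proof of Theorem 4.2

### C.1. Lower Bound

Take any sequence of schedules and of $q_0=\mathcal N(m,\Sigma)\in\mathcal Q_\Lambda$. Pass to a subsequence along which the gap and all $|m/\sqrt d-a_i|$ converge. Let $S$ be the set of indices with the smallest limiting distance. Then $S_\delta(q_0)=S$ for small $\delta$ and large $d$. Along a further subsequence,
$$\frac1d\mathcal W_2^2(q_0,p_j)=\Big|\frac m{\sqrt d}-a_j\Big|^2+\frac1d\operatorname{tr}(\Sigma^{1/2}-I)^2\to\rho^2\qquad(j\in S).\tag{15}$$
By the definition of $r(S)$, we have $\rho\ge r(S)$. We claim that
$$\lim\Delta^{N,T}\ge-\log w(S)+G_N(\rho^2/\tau).\tag{16}$$

This implies the lower bound in (4). It also locates the optimizers. Indeed, if the gap tends to the minimum in (4), then $S$ is a minimizing set and $\rho=r(S)$. The trace term in (15) then vanishes, and $|m/\sqrt d-x(S)|\to0$ by uniqueness of the smallest sphere.

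For $\rho=0$, the claim is Theorem 4.1. Assume $\rho>0$, and take $b$ in Appendix B small compared with $\rho$.

**A test function for each mode.** Let $j\in S$. The Kantorovich potentials between $q_0$ and $p_j$ are quadratic functions $f_0,f_1$ with
$$f_0(x)+f_1(y)\le|x-y|^2,\qquad \mathbb E_{q_0}f_0+\mathbb E_{p_j}f_1=\mathcal W_2^2(q_0,p_j).$$
Both satisfy (6). Hence $q_0$ and $p_j$ put mass $1-o(1)$ on two sets at distance at least $(\rho-b)\sqrt d$.

Mollifying the distance to the first set gives a smooth $1$-Lipschitz function $\phi_j$. It is at most $1$ on the first set and at least $(\rho-b)\sqrt d-1$ on the second.

We add $\sqrt d\,\phi_j$ to $\mathcal F$. We also add the condition $\phi_j(z_{t_b})\le Cb\sqrt d$ to $F$, and the condition $\phi_j(z_T)\ge(\rho-2b)\sqrt d$ to $B_j$. By (7), both events still have probability $1-o(1)$.

If there is no good window, then $F\cap B_j=\emptyset$ for all $j$, and the gap diverges by Step 4 of Appendix B. Otherwise, let $t_1$ be the end of the first good window. This time is deterministic. The label $J$ of that window is determined by the path up to $t_1$. By (9) and (14), on $F\cap B_j$,
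$$J=j,\qquad\phi_j(z_T)-\phi_j(z_{t_1})\ge(\rho-Cb)\sqrt d .\tag{17}$$

**A Gaussian statistic.** Set $\phi_j=0$ for $j\notin S$. Adjoin an independent standard normal $g$ to both $Q$ and $P$, and define
$$X_j^\pm=\frac1{\sqrt{2T}}\Big[A^\pm_{t_1,T}(\phi_j)+g\Big(2T-2\int_{t_1}^T|\nabla\phi_j|^2dt\Big)^{1/2}\Big].$$
The added term completes the quadratic variation to $2T$. By Lévy's characterization, $X_j^+$ is standard normal under $Q$, conditionally on the path up to $t_1$. So $X_J^+$ is standard normal under $Q$. Likewise, $X_j^-$ is standard normal under $P_j$.

By (17), on $F\cap B_j$ we have $X_J^+\ge X_j^-+\omega$, where $\omega=\sqrt{2/\tau}\,(\rho-Cb)$. Let $\Phi$ be the normal distribution function. The event $E=F\cap\{X_J^+\le y\}$ then satisfies
$$P(E)\le w(S)\Phi(y-\omega)+o(1),\qquad Q(E^c)\le1-\Phi(y)+o(1).$$

Let $W^*=w(S)e^{\omega g-\omega^2/2}$. For $u>0$, choose $y$ with $u=w(S)e^{\omega y-\omega^2/2}$. Then
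$$\mathbb E_Q\min(W,u)\le P(E)+uQ(E^c)\le\mathbb E\min(W^*,u)+o(1).$$

Since $\mathbb EW=1$, a subsequence of $W$ converges in law to some $W^\infty$. The last display holds for every $u$. It therefore gives $\mathbb E\chi(W^\infty)\le\mathbb E\chi(W^*)$ for every continuous increasing concave $\chi$ on $[0,\infty)$.

For $\varepsilon>0$, the variables $\log(\varepsilon+\bar W)$ are uniformly integrable. Replacing one particle at a time, we obtain
$$\lim\mathbb E\log\bar W\le\mathbb E\log(\varepsilon+\bar W^\infty)\le\mathbb E\log(\varepsilon+\bar W^*).$$
Letting $\varepsilon\to0$ and then $b\to0$ proves (16). ∎

### C.2. Upper Bound

Let $S$ minimize (4). If $S=\{i\}$, take $q_0=p_i$. Then $\pi\ge w_iq_0$, so $W\ge w_i$ and we are done.

Now let $|S|\ge2$ and assume $1\in S$. Write $r=r(S)$ and $R=\sqrt d$. Every $a_j$ with $j\notin S$ lies strictly outside the sphere of $S$, since otherwise adding $j$ would lower (4). We first treat the target $\sum_{i\in S}w_ip_i$, and restore the other modes in Step 5.

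Fix a large number $s$. We write $o_*(1)$ for a quantity that tends to zero when first $d\to\infty$ and then $s\to\infty$.

**Step 1: the initial distribution.** Let $q_0=\mathcal N(m,I)$ with $m=Rx(S)+e$. Put $y=z-m$, $h_i=\mu_i-m$ and $\alpha_i=\log w_i-|h_i|^2/2$. Then
$$\psi(y):=-V=\log\sum_{i\in S}e^{h_i\cdot y+\alpha_i},\qquad \nu_{i,\beta}=\mathcal N(\beta h_i,I),\qquad\log Z_{i,\beta}=\beta\alpha_i+\tfrac12\beta^2|h_i|^2 .$$

Let $\beta_*=s/R$. By affine independence, there is $e$ with $|e|\le C/s$ such that $a_i\cdot e-s^{-1}\log w_i$ is the same for all $i\in S$. For this choice,
$$A:=\log\frac{w_i}{Z_{i,\beta_*}}=(1-\beta_*)\big(\log w_i+\tfrac12\beta_*|h_i|^2\big)\tag{18}$$
does not depend on $i\in S$. This small shift of the mean encodes the weights.

Define $k_i(\beta)=\beta|h_i|^2+\alpha_i$. Then $\int_{\beta_*}^1k_i\,d\beta=A$ for all $i\in S$. Between indices in $S$, the quantities $|h_i|^2$, $\alpha_i$ and $k_i$ differ by $O(R/s)$.

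**Step 2: dividing the particles.** Raise $\beta$ linearly from $0$ to $\beta_*$ in time $R$, and let $W^{(1)}$ be the weight accumulated in this stage. By Lemma A.2, the Poincaré constants are bounded by a constant $C_s$. The second moments of $\psi-\alpha_1$ are at most $C_sR^2$, and $\int\dot\beta^2=s^2/R^3$. Lemma A.1 gives $\mathbb E|\log W^{(1)}-\log Z_{\beta_*}|\to0$.

For distinct $i,l\in S$, we have $(h_i-h_l)\cdot h_i\ge cR^2$. So under $\nu_{i,\beta_*}$, term $i$ is the largest term in $\psi$ with probability at least $1-Ce^{-cs^2}$. Therefore
$$\log Z_{\beta_*}\ge\log\sum_{i\in S}Z_{i,\beta_*}-o_*(1)=\log w(S)-A-o_*(1).\tag{19}$$

**Step 3: particles stay with their mode.** Put $\sigma_t=R\beta_t$. In the second stage, let
$$\dot\sigma=\sigma^{-2}+\frac R{T-R}$$
until $\sigma=R$. This happens by time $T$, and afterwards $\beta$ stays at $1$. Throughout, $\dot\sigma\le1$. Over the second stage, $\int\dot\sigma^2dt=1/\tau+o_*(1)$.

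Here $\lambda_i$ denotes the relative size of term $i$ in $\psi$. We have $\operatorname{tr}\nabla^2\psi=\sum_i\lambda_i|h_i|^2-|\nabla\psi|^2\ge0$, and hence
$$\operatorname{tr}\nabla^2\psi+\beta|\nabla\psi|^2\ge\beta\sum_i\lambda_i|h_i|^2 .$$
Also, $y\cdot\nabla\psi\le\psi-\sum_i\lambda_i\alpha_i$. By Itô's formula, $\vartheta_t=\psi(y_t)-k_1(\beta_t)$ therefore satisfies
$$d\vartheta_t\ge\big(-\vartheta_t+\chi_t-\dot\beta_t|h_1|^2\big)dt+d\mathcal M_t,\tag{20}$$
where $\chi_t=\sum_i\lambda_i(k_i-k_1)=O(R)$ and $d\mathcal M_t=\sqrt2\,\nabla\psi\cdot dB_t$. Since $\vartheta_0\ge h_1\cdot y_0$, it follows that
$$\vartheta_t\ge-CR+\Xi_t,\qquad \Xi_t=e^{-t}h_1\cdot y_0+\int_0^te^{-(t-u)}d\mathcal M_u .\tag{21}$$

Solving (3) by variation of constants gives
$$y_t=Y_t+\int_0^te^{-(t-u)}\beta_u\nabla\psi(y_u)\,du=Y_t+\beta_t\bar h_t+O(1).\tag{22}$$
Here $Y$ is a stationary standard Ornstein-Uhlenbeck process, and $\bar h_t$ lies in the convex hull of $\{h_i:i\in S\}$. Together, (21) and (22) give $\mathbb E|\vartheta_t|\le CR$.

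Fix a small constant $\delta$, depending only on the points $a_i$, and let $s\ge1/\delta$. Divide the second stage into unit intervals. Let $\sigma_n\ge(s^3+3n)^{1/3}$ be the value of $\sigma$ at the start of interval $n\ge0$.

Say that interval $n$ *fails* if $|\Xi_t|$ or some $|h_j\cdot Y_t|$, $1\le j\le M$, exceeds $\delta\sigma_nR$ on it. By the exponential martingale inequality, this has probability at most $Ce^{-c\sigma_n^2}$.

On an interval that does not fail, (21) and (22) give
$$\max_{i\in S}h_i\cdot\bar h_t\ge|h_1|^2-C\delta R^2 .$$
Since $|h_i|^2$ and $|\bar h_t|^2$ are at most $|h_1|^2+CR$, the maximizing index satisfies
$$|\bar h_t-h_i|\le C\sqrt\delta\,R .\tag{23}$$
By (22), the exponent of term $i$ in $\psi$ then exceeds all others by $c\sigma_nR$. By continuity, this index is constant along consecutive intervals that do not fail. On these intervals, $\lambda_i\ge1-Me^{-cR}$.

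**Step 4: the weight of the second stage.** Multiply (20) by $\dot\beta$ and integrate over the second stage. This gives
$$\log W^{(2)}=A+\int\dot\beta\,\vartheta\,dt\ge A-\int\dot\beta\,d\vartheta+\int\dot\beta\,\chi\,dt-|h_1|^2\int\dot\beta^2dt+\int\dot\beta\,d\mathcal M .$$
We treat the four integrals on the right in turn.

- The function $\dot\beta$ is monotone and at most $(s^{-2}+o(1))/R$. Integration by parts and $\mathbb E|\vartheta_t|\le CR$ give $\mathbb E|\int\dot\beta\,d\vartheta|=o_*(1)$.
- Let $\sigma'$ be the value of $\sigma$ at the end of the last failed interval, with $\sigma'=s$ if none fails. After that point, one index $i$ dominates. Since $\int_{\beta_*}^1(k_i-k_1)\,d\beta=0$, we get $|\int\dot\beta\chi\,dt|\le C(\sigma'-s)+o(1)$. Moreover, $\mathbb E(\sigma'-s)\le C\sum_n(\sigma_n+1)e^{-c\sigma_n^2}=o_*(1)$.
- We have $|h_1|^2\int\dot\beta^2dt=r^2/\tau+o_*(1)$.
- The quadratic variation of $\int\dot\beta\,d\mathcal M$ is bounded. It equals $2r^2/\tau+o_*(1)$ if no interval fails. By the Dambis-Dubins-Schwarz theorem, the integral is within $o_*(1)$ in $L^2$ of $\sqrt{2r^2/\tau}\,g$, for a standard normal $g$.

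Adding (19), we obtain
$$\log W\ge\log w(S)+\sqrt{2r^2/\tau}\,g-r^2/\tau-\mathcal E,\qquad\mathbb E|\mathcal E|=o_*(1).$$
The quantity $\log\bar W$ is increasing and $1$-Lipschitz in each log-weight. Hence
$$\mathbb E\log\bar W\ge\log w(S)-G_N(r^2/\tau)-o_*(1).$$

**Step 5: the other modes.** Let $i\in S$ and $j\notin S$. The function $|x-a_j|^2-|x-a_i|^2$ is affine and is positive at $x(S)$ and at $a_i$. It is therefore bounded below by a positive constant on the segment between them.

We use (22) when $\beta_t\le\delta$, and (22) together with (23) otherwise. At each time up to the end of the second stage, this gives $U_j-\min_{i\in S}U_i\ge cd$ with probability at least $1-e^{-cd}$.

The drifts for the full and the restricted target always differ by at most $CR$. They differ by an exponentially small amount on this event. By Girsanov's theorem, the two path laws are within $e^{-cd}$ in total variation.

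Restoring the other modes only increases the weight of a given path, and log-weights have second moments $O(d^2)$. So the bound of Step 4 holds for the full target. Letting $d\to\infty$ and then $s\to\infty$ completes the proof. ∎

### C.3. Many Particles

We show that $G_N(\alpha\log N)$ tends to $\infty$ for $\alpha>1$ and to $0$ for $\alpha<1$. This is the transition of the random energy model (Derrida, 1981), and it implies $\tau_N\sim a^2/\log N$.

Let $W_n=e^{\sqrt{2u}g_n-u}$ with $u=\alpha\log N$. For $\alpha>1$, take $p\in(1/\alpha,1)$. Then $\mathbb E\bar W^p\le N^{(1-p)(1-p\alpha)}\to0$, and Jensen's inequality gives $G_N(u)\to\infty$.

For $\alpha<1$, take $p\in(1,2]$ with $p\alpha<1$. The von Bahr-Esseen inequality gives $\mathbb E|\bar W-1|^p\le CN^{-(p-1)(1-p\alpha)}$. Also, $-\log\bar W\le-\frac1N\sum_n\log W_n$, and the right side has second moment $O(\log^2N)$. Therefore
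$$G_N(u)\le2\,\mathbb E|\bar W-1|+C\log N\cdot\Pr(\bar W<\tfrac12)^{1/2}\to0 .\qquad∎$$

## D. Proof of Theorem 4.3

By Jensen's inequality, it suffices to treat $N=1$. Let $L=|\mu_1-\mu_2|/\sqrt d$ and $D=U_2-U_1$. In Steps 1 to 3, constants depend only on $\kappa$, and $L$ is large compared with them.

**Step 1: a point on the ridge.** The Hessian bounds give $|U_1(\mu_1)-U_2(\mu_2)|\le d\log\kappa+O(1)$. Let $x^*$ minimize $\max(U_1,U_2)$. Since $D(\mu_1)>0>D(\mu_2)$, we have $D(x^*)=0$.

At least one mode is at distance $L\sqrt d/2$ or more from $x^*$. It follows that $U_i(x^*)-U_i(\mu_i)$ lies in $[cL^2d,CL^2d]$ for both $i$. By first-order optimality, there is a unit vector $n$ with
$$\nabla U_1(x^*)=-g_1n,\qquad\nabla U_2(x^*)=g_2n,\qquad cL\sqrt d\le g_i\le CL\sqrt d .$$

Take $q_0=\mathcal N(m,I)$ with $m=x^*+un$ and $|u|\le\sqrt d$. The potential of each branch has Hessian between $\kappa^{-1}I$ and $\kappa I$. Its gradient at $x^*$ has norm at most $C(1+\beta L)\sqrt d$. Hence
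$$\mathbb E_{\nu_{i,\beta}}|z-x^*|^2\le C(1+\beta L)^2d .\tag{24}$$

**Step 2: each branch leaves the ridge.** Let $H_1(\beta)=\mathbb E_{\nu_{1,\beta}}D$ and $H_2(\beta)=-\mathbb E_{\nu_{2,\beta}}D$. We claim that, for a small $b=b(\kappa)$,
$$H_i'\ge0\ \text{ on }[0,b],\qquad H_i\ge cL^2d\ \text{ on }[b,1].\tag{25}$$
By symmetry, we take $i=1$.

We have $H_1'=-\operatorname{Cov}_{\nu_{1,\beta}}(D,U_1-U_0)$. Split off the linear parts $(g_1+g_2)\,n\cdot z$ and $-g_1\,n\cdot z$ of the two functions. By the Poincaré inequality and (24), the remainders have variance at most $C(1+\beta L)^2d$. Since $\operatorname{Var}(n\cdot z)\in[\kappa^{-1},\kappa]$, we get
$$H_1'\ge\big[cL^2-CL(1+\beta L)-C(1+\beta L)^2\big]d .$$
This is nonnegative for $\beta\le b$.

For $\beta\ge b$, let $x$ minimize $(1-\beta)U_0+\beta U_1$. The gradient of this function at $x^*$ has norm at least $cL\sqrt d$. So its value at $x$ is lower than its value at $x^*$ by $cL^2d$. Since $U_0(x)\ge U_0(x^*)-d/2$, it follows that $U_1(x)\le U_1(x^*)-cL^2d$.

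Minimality of $x^*$ then forces $U_2(x)\ge U_2(x^*)$, so $D(x)\ge cL^2d$. Finally, $\mathbb E_{\nu_{1,\beta}}|z-x|^2\le\kappa d$ gives $|H_1(\beta)-D(x)|\le CLd$. This proves (25).

**Step 3: matching the weights.** Let $\beta_*=s/\sqrt d$ with $s^2=C_1\log d$, where $C_1$ is chosen below. In this step we write $\nu_i$, $Z_i$ and $H_i$ for the values at $\beta_*$. Then
$$\log\frac{Z_1}{Z_2}=\beta_*H_1-D_{\rm KL}(\nu_1\|\nu_2)=-\beta_*H_2+D_{\rm KL}(\nu_2\|\nu_1).\tag{26}$$
Integration by parts gives
$$(1-\beta_*)(\mathbb E_{\nu_i}z-m)=-\beta_*\mathbb E_{\nu_i}\nabla U_i .\tag{27}$$

By (24) and (27), $\mathbb E_{\nu_i}D=(g_1+g_2)u+O(d)$. So (26) tends to $\pm\infty$ for $u=\pm\sqrt d$. By continuity, we can choose $u$ with $Z_1/Z_2=w_1/w_2$.

By (27), the means of $\nu_1$ and $\nu_2$ are at least $cs$ apart. Talagrand's inequality shows that both KL divergences in (26) are at least $cs^2$. Hence $H_i(\beta_*)\ge cs\sqrt d$, and (25) extends this bound to all of $[\beta_*,1]$.

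**Step 4: the first stage.** From now on, constants may also depend on $\Lambda$. Let $E_i$ be the set where $U_{3-i}-U_i\le\sqrt d$. By (6), we can fix $C_1$ so that
$$\nu_{i,\beta}(E_i)\le d^{-20}\qquad(\beta_*\le\beta\le1).\tag{28}$$
We have $\max_if_i^\beta\le(f_1+f_2)^\beta\le f_1^\beta+f_2^\beta$. Together with (28), this gives $Z_{\beta_*}=(1-O(d^{-20}))(Z_{1,\beta_*}+Z_{2,\beta_*})$. It also shows that $\pi_{\beta_*}$ is within $O(d^{-20})$ of $\sum_iw_i\nu_{i,\beta_*}$ in total variation.

For $\beta\le\beta_*$, the logarithmic Sobolev inequality bounds the KL divergences between the branches by $C\beta^2d\le Cs^2$. By Lemma A.2, $\pi_\beta$ has Poincaré constant at most $d^C$.

Raise $\beta$ linearly to $\beta_*$ in a time $d^{C'}$ long enough that Lemma A.1 gives $\mathbb EX\le d^{-7}$. Then $\mathbb E\log W^{(1)}=\log Z_{\beta_*}-o(1)$. At the end of this stage, the law is within $d^{-3}$ of $\sum_iw_i\nu_{i,\beta_*}$ in total variation.

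**Step 5: the second stage.** Raise $\beta$ linearly to $1$ in time $d^{10}$. Consider first the process for the single mode $w_ip_i$, started from $\nu_{i,\beta_*}$. Lemma A.1, with $C_P=\kappa$ and $B=Cd^2$, gives $\mathbb EX\le Cd^{-8}$. Its expected log-weight is therefore
$$\log(w_i/Z_{i,\beta_*})-o(1)=-\log Z_{\beta_*}-o(1).$$

By (28) and the Hellinger bound in Lemma A.1, its marginals $q_t$ satisfy
$$\int q_t(E_i)\,dt\le2\int\Big(\nu_{i,\beta_t}(E_i)+\|\sqrt{q_t}-\sqrt{\nu_{i,\beta_t}}\|_2^2\Big)dt\le Cd^{-8}.$$

Its drift differs from the drift for the full target by at most $\lambda_{3-i}|\nabla D|$. Outside $E_i$, we have $\lambda_{3-i}\le e^{-\sqrt d}$. Girsanov's theorem and confinement bound the KL divergence between the two path laws by $Cd^{-7}$.

The true second stage is thus within $O(d^{-3})$ in total variation of the mixture of the two single-mode processes. On every path, the true weight is at least the single-mode weight. Since log-weights have second moments $O(d^2)$, we obtain $\mathbb E\log W^{(2)}\ge-\log Z_{\beta_*}-o(1)$. Adding the first stage gives $\mathbb E\log W\ge-o(1)$. ∎

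## E. Proof of Theorem 5.1

### E.1. The KL Minimizers Are Off the Ridge

Let $q=\bigotimes_k\mathcal N(m_k,\sigma_k^2)\in\mathcal Q_\Lambda$, and let $\bar m$ be the average of the $m_k$. Each coordinate of the target has mean $\mu=(2w-1)a$ and variance $v=1+4w(1-w)a^2$.

Up to an additive constant, $U(z)=\frac12|z|^2-a|\mathbf 1\cdot z|+O(1)$. Up to terms independent of $q$ and uniform $o(1)$ errors, this gives
$$
\begin{aligned}
\tfrac1dD_{\rm KL}(q\|\pi)&=\tfrac1d\sum_k\big[\tfrac12(m_k^2+\sigma_k^2)-\log\sigma_k\big]-a|\bar m|,\\
\tfrac1dD_{\rm KL}(\pi\|q)&=\tfrac1d\sum_k\Big[\log\sigma_k+\frac{v+(m_k-\mu)^2}{2\sigma_k^2}\Big].
\end{aligned}
$$

The forward minimizer has $\bar m=\mu$, which is nonzero if $w>\frac12$. For the other two divergences, minimize over the $\sigma_k$, and then over the $m_k$ at fixed $\bar m$. By convexity, the optimum has equal coordinates. The resulting profiles are
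$$\tfrac12\bar m^2-a|\bar m|\qquad\text{and}\qquad\tfrac12\bar m^2-a|\bar m|+\sqrt{v+(\bar m-\mu)^2}.$$
Both have a concave kink at $0$, so neither is minimized there. Hence $|\bar m|\ge c$ for each minimizer in the theorem. For $a=2$ and $w=\frac12$, the second profile is minimized at $|\bar m|\approx1.45$.

### E.2. Lower Bound

Let $q_0=\mathcal N(m,\sigma^2I)\in\mathcal Q_\Lambda$ with $\bar m\ge c$. The case $\bar m\le-c$ is symmetric and gives a bound that is at least as large. Put $n=\mathbf 1/\sqrt d$ and $y=n\cdot z$.

On every path, the forward and backward refreshment equations can be solved for the momenta:
$$v_k=\frac{\xi_k+\gamma\bar\xi_k}{\sqrt{1-\gamma^2}},\qquad\hat v_k=\frac{\bar\xi_k+\gamma\xi_k}{\sqrt{1-\gamma^2}}.\tag{29}$$
The $\xi_k$ are independent standard normal under $Q$. The $\bar\xi_k$ are independent standard normal under the backward law $P_-$ started from the mode at $-a\mathbf 1$.

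Group the steps into consecutive blocks with $\sum\epsilon_k^2\in[1,1+\Lambda^2]$, where the last block may be smaller. Fix a small $\eta>0$.

Let $F$ be the event that the following are all at most $\eta\sqrt d$ in absolute value: $n\cdot v_0$, $y_0-n\cdot m$, and all partial sums within blocks of $\epsilon_k\,n\cdot\xi_k$ and of $\epsilon_k\,n\cdot\xi_{k-1}$. Let $B_-$ be the corresponding event for $y_K+a\sqrt d$ and for the sums with $\bar\xi$. Here $\xi_0=\bar\xi_0=0$. Then
$$Q(F^c)+P_-(B_-^c)\le CKe^{-c\eta^2d}.$$

By (1),
$$z_k-z_{k-1}=\tfrac12\epsilon_k(v_{k-1}+\hat v_k),\qquad\epsilon_k^2\nabla(U_0+\beta_kV)(z_{k-1/2})=\epsilon_k(v_{k-1}-\hat v_k).$$
On $F\cap B_-$, (29) therefore shows that $y$ varies by $O(\eta\sqrt d)$ within each block, including at half steps. It also shows that
$$\sum_{k\in\text{block}}\epsilon_k^2\;n\cdot\nabla(U_0+\beta_kV)(z_{k-1/2})=O(\eta\sqrt d).\tag{30}$$

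Let $y^*=\min(\bar m,a)\sqrt d$. The path starts above $y^*-\eta\sqrt d$ and ends near $-a\sqrt d$. So some complete block lies entirely in $y\in[y^*/4,3y^*/4]$. In this range, for every $\beta\in[0,1]$,
$$n\cdot\nabla(U_0+\beta V)=(1-\beta)\frac{y-n\cdot m}{\sigma^2}+\beta\Big[y-a\sqrt d\,\tanh\Big(a\sqrt d\,y+\tfrac12\log\tfrac w{1-w}\Big)\Big]\le-c\sqrt d .$$
For small $\eta$, this contradicts (30). Thus $F\cap B_-=\emptyset$, and Step 4 of Appendix B gives part 2. ∎

### E.3. Upper Bound

Take $q_0=\mathcal N(m,I)$ and the schedule from Appendix C.2, with $T=\tau d$ and $\tau$ large. Its Langevin gap for $N=1$ is at most $a^2/\tau+o_*(1)$. We discretize with constant steps $\epsilon$, and set $h=\epsilon^2/2$ and $\beta_k=\beta_{kh}$.

Write $\tilde U=U_0+\beta_kV$. Its gradient is $z+O(\sqrt d)$, and its second and third derivatives are bounded by $d^C$. In particular, each fixed moment of the chain is bounded by a power of $d$, uniformly in $k$.

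**Full refreshment.** Let $\gamma=0$. One step of (1) is
$$z'=z-h\nabla\tilde U(z)+\epsilon\Psi(v),\qquad\Psi(v)=v-\tfrac\epsilon2\big[\nabla\tilde U(z+\tfrac\epsilon2v)-\nabla\tilde U(z)\big].$$
For small $\epsilon$, the map $\Psi$ is a diffeomorphism. By a change of variables and Gaussian integration by parts, the KL divergence from this step to an Euler step of (3) equals
$$\mathbb E\big[\tfrac12|\Psi(v)-v|^2+\operatorname{tr}(\nabla\Psi-I)-\log\det\nabla\Psi\big]\le d^C\epsilon^4 .$$
By Girsanov's theorem, the KL divergence between the Euler chain and the sampled diffusion is at most $d^CTh$. There are $T/h$ steps. So the position sequences of (1) and (3) are within $d^C\epsilon$ in total variation.

The log-weight of (1) is
$$-\sum_k(\beta_k-\beta_{k-1})V(z_{k-1})-\sum_k\mathcal E_k,$$
where $\mathcal E_k$ is the energy error of leapfrog step $k$. Taylor expansion gives $\mathbb E|\mathcal E_k|\le d^C\epsilon^3$, so the second sum contributes at most $d^C\epsilon$.

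The first sum has second moment at most $d^C$. Under the diffusion, it is within $d^C\epsilon$ of $\int\dot\beta V\,dt$ in $L^1$. The two gaps therefore differ by at most $d^C\sqrt\epsilon$. This tends to zero for a suitable inverse-polynomial $\epsilon$.

**Partial refreshment.** For $\gamma>0$, follow each step by $d$ steps of size zero. These steps change neither the position nor the weight. They bring the momentum exponentially close in total variation to an independent standard normal. The previous argument then applies with polynomially many steps.

The exponents above do not depend on $s$ or $\tau$. Letting both tend to infinity slowly with $d$ proves part 1. ∎
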